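\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[A short proof of an estimate of approximation]{A short proof of an estimate\\ for rational interpolation\\ of a function of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F60; Secondary 30E10, 41A20}
\keywords{matrix function, rational interpolation, error estimate, maximum principle}

\begin{abstract}
Let $r=u/v$, where $\deg u<N$, be a rational function that interpolates $f$ at points $z_1,\dots,z_N$ (repetitions are allowed), and let $A$ be a square complex matrix. Suppose that $f$ is analytic near the convex hull of $\sigma(A)\cup\{z_1,\dots,z_N\}$ and that $v$ has no zeros in $\sigma(A)\cup\{z_1,\dots,z_N\}$. Ferus, Kurbatov, and Kurbatova bounded $f(A)-r(A)$ in terms of the values of $(vf)^{(N)}$ on the convex hull of the matrices $z_1\mathbf1,\dots,z_N\mathbf1,A$. We prove their estimate, with the same hypotheses and the same constant, from the Leibniz rule and the triangle inequality at a point of maximum. The proof applies directly to every seminorm and needs neither divided differences nor an integral formula for the remainder.
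\end{abstract}

\maketitle

\section*{Introduction}

Functions of a matrix, such as the exponential $e^{At}$ that solves the equation $x'=Ax$, are commonly computed by replacing the function $f$ with a polynomial or rational function $r$, see~\cite{Higham}. One then needs a bound for $f(A)-r(A)$. Mathias~\cite{Mathias} found such a bound for Taylor polynomials, and Kurbatov and Kurbatova~\cite{KK} extended it to interpolation polynomials. Ferus, Kurbatov, and Kurbatova~\cite[Theorem~11 and Corollaries~12--15]{FKK} extended it further to rational interpolants and applied it to the Arnoldi method. In this paper we give a simpler proof of their estimate (Theorem~\ref{t:main}).

The proofs in~\cite{FKK,KK} follow the classical scalar route. The remainder is expressed through a divided difference, and the divided difference is written as an $N$-fold integral over a simplex by the Genocchi--Hermite formula. The matrix is substituted under the integral sign, and the integral is estimated by the volume of the simplex. Norms are treated by the Hahn--Banach theorem. An economical account of the scalar part of this route is given by de Boor~\cite[formulae (16), (19), and (52)]{deBoor}.

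We do not represent the remainder by any such formula. We write $vf-u=(z-z_1)\cdots(z-z_N)h$ and multiply $h$ by the linear factors one at a time, differentiating once more at each step. By the Leibniz rule, the $k$th step is the operation
\[
\varphi\mapsto k\varphi+(z-z_k)\varphi'.
\]
At a point where $\varphi$ is largest, the second term is a derivative in an outward direction, so it cannot cancel any part of the first. Hence the $k$th step increases the maximum at least $k$ times, and $N$ steps give the factor $N!$.

The devices used here are old. Looking at the outward derivative at a point of maximum is the idea of Jack's lemma~\cite{Jack}. Our Proposition~\ref{p:max} is an instance of the dissipativity of the generator of a contraction semigroup~\cite{LP}; for scalar functions on a disc, compare the theorem of Hallenbeck and Ruscheweyh~\cite{HR}. Taking the nodes one at a time is the usual way to build divided differences~\cite{deBoor}, and a related treatment of simplex averages underlies the $L_p$ bounds of Waldron~\cite{Waldron}. Our contribution is the observation that the maximum argument replaces the whole route described above. We do not know an earlier proof of the estimate along these lines.

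Section~\ref{s:notation} fixes the notation and recalls the chain rule for matrix functions. The proof occupies Sections~\ref{s:max} and~\ref{s:estimate}. In Section~\ref{s:integral}, which is not needed for the estimate, we recover the integral representation~\cite[Theorem~10]{FKK} from the same Leibniz identity.

\section{Notation and preliminaries}\label{s:notation}

The identity matrix is written $\mathbf1$, the spectrum of $X\in\mathbb C^{n\times n}$ is written $\sigma(X)$, and $\co$ stands for the convex hull. If $\varphi$ is analytic on an open set $U\supset\sigma(X)$, then, by definition,
\begin{equation}\label{e:def}
\varphi(X)=\frac1{2\pi i}\int_\Gamma\varphi(\lambda)(\lambda\mathbf1-X)^{-1}\,d\lambda,
\end{equation}
where $\Gamma$ surrounds $\sigma(X)$ in $U$. The map $\varphi\mapsto\varphi(X)$ preserves sums and products and has the usual meaning for polynomials~\cite[ch.~1]{Higham}. One contour serves for all matrices close to $X$, so $\varphi(X)$ is continuous in $X$. We also need the standard chain rule along a line.

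\begin{proposition}\label{p:chain}
Let $\varphi$ be analytic near $\sigma(X)$, let $a\in\mathbb C$, and let $X_\varepsilon=(1-\varepsilon)X+\varepsilon a\mathbf1$. Then
\[
\lim_{\varepsilon\to0}\frac{\varphi(X)-\varphi(X_\varepsilon)}{\varepsilon}=(X-a\mathbf1)\varphi'(X).
\]
\end{proposition}

\begin{proof}
Since $X-X_\varepsilon=\varepsilon(X-a\mathbf1)$, formula~\eqref{e:def} and the resolvent identity show that the limit equals
\[
(X-a\mathbf1)\,\frac1{2\pi i}\int_\Gamma\varphi(\lambda)(\lambda\mathbf1-X)^{-2}\,d\lambda.
\]
Integration by parts turns this into $(X-a\mathbf1)\varphi'(X)$.
\end{proof}

Let $z_1,\dots,z_N$ be a list of complex numbers, possibly with repetitions, and put
\[
\Omega(z)=(z-z_1)\cdots(z-z_N).
\]
Let $u$ and $v$ be polynomials with $v(z_k)\ne0$ for all $k$. We say that $r=u/v$ \emph{interpolates} $f$ at $z_1,\dots,z_N$ if $f-r$ vanishes at each $z_k$ to at least the same order as $\Omega$.

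\section{A maximum principle}\label{s:max}

Let $K\subset\mathbb C^{n\times n}$ be a nonempty compact convex set of matrices whose spectra lie in an open set $U$, and let $q$ be a seminorm on $\mathbb C^{n\times n}$. For $\varphi$ analytic on $U$ we put
\[
\|\varphi\|_K=\max_{X\in K}q\bigl(\varphi(X)\bigr).
\]
The maximum exists because a seminorm on a finite-dimensional space is continuous.

\begin{proposition}\label{p:max}
If $a\mathbf1\in K$ and $k>0$, then every $\varphi$ analytic on $U$ satisfies
\[
k\,\|\varphi\|_K\le\|k\varphi+(z-a)\varphi'\|_K.
\]
\end{proposition}

\begin{proof}
Let the maximum $M=\|\varphi\|_K$ be attained at $X$. For $0<\varepsilon<1$ the matrix $X_\varepsilon=(1-\varepsilon)X+\varepsilon a\mathbf1$ lies in $K$, so $q(\varphi(X_\varepsilon))\le M$. By the triangle inequality,
\[
q\Bigl(k\varphi(X)+\frac{\varphi(X)-\varphi(X_\varepsilon)}{\varepsilon}\Bigr)
\ge\Bigl(k+\frac1\varepsilon\Bigr)M-\frac1\varepsilon M=kM.
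\]
Letting $\varepsilon\to0$, we obtain $q\bigl(k\varphi(X)+(X-a\mathbf1)\varphi'(X)\bigr)\ge kM$ by Proposition~\ref{p:chain}.
\end{proof}

\section{The estimate}\label{s:estimate}

\begin{theorem}\label{t:main}
Let $A\in\mathbb C^{n\times n}$ and $z_1,\dots,z_N\in\mathbb C$. Let $f$ be analytic on an open set $U$ containing $\co\bigl(\sigma(A)\cup\{z_1,\dots,z_N\}\bigr)$. Let $u$ and $v$ be polynomials such that $\deg u<N$, $v$ has no zeros in $\sigma(A)\cup\{z_1,\dots,z_N\}$, and $r=u/v$ interpolates $f$ at $z_1,\dots,z_N$. Then for every seminorm $p$ on $\mathbb C^{n\times n}$
\begin{multline}\label{e:main}
p\bigl(f(A)-r(A)\bigr)\\
\le\max_{\substack{t\in[0,1]\\ \mu\in\co\{z_1,\dots,z_N\}}}
p\biggl(\Omega(A)[v(A)]^{-1}\frac{(vf)^{(N)}\bigl((1-t)\mu\mathbf1+tA\bigr)}{N!}\biggr).
\end{multline}
\end{theorem}

\begin{proof}
The function $vf-u=v(f-r)$ vanishes at each $z_k$ to at least the same order as $\Omega$. Hence $vf-u=\Omega h$ with $h$ analytic on $U$, and
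\begin{equation}\label{e:factor}
f(A)-r(A)=\Omega(A)[v(A)]^{-1}h(A).
\end{equation}
We use Section~\ref{s:max} with
\[
q(Y)=p\bigl(\Omega(A)[v(A)]^{-1}Y\bigr),\qquad K=\co\{z_1\mathbf1,\dots,z_N\mathbf1,A\}.
\]
The elements of $K$ are exactly the matrices $(1-t)\mu\mathbf1+tA$ that occur in~\eqref{e:main}. Their eigenvalues $(1-t)\mu+t\lambda$, $\lambda\in\sigma(A)$, lie in $U$.

Put $g_0=h$ and $g_k=(z-z_k)g_{k-1}$ for $k=1,\dots,N$. By the Leibniz rule,
\begin{equation}\label{e:Leibniz}
g_k^{(k)}=k\,g_{k-1}^{(k-1)}+(z-z_k)\,g_{k-1}^{(k)},
\end{equation}
so Proposition~\ref{p:max} gives $k\,\|g_{k-1}^{(k-1)}\|_K\le\|g_k^{(k)}\|_K$. Therefore
\[
q\bigl(h(A)\bigr)\le\|g_0\|_K\le\frac{\|g_1'\|_K}{1!}\le\frac{\|g_2''\|_K}{2!}\le\dots\le\frac{\|g_N^{(N)}\|_K}{N!}.
\]
By~\eqref{e:factor}, the first term is the left-hand side of~\eqref{e:main}. Since $g_N=vf-u$ and $\deg u<N$, we have $g_N^{(N)}=(vf)^{(N)}$, so the last term is the right-hand side.
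\end{proof}

\begin{corollary}[{\cite[Theorem~11 and Corollaries~12--14]{FKK}}]\label{c:cases}
Under the assumptions of Theorem~\ref{t:main}, estimate~\eqref{e:main} holds in each of the following cases:
\begin{itemize}
\item[(a)] $p(Y)=|\xi(Y)|$, where $\xi$ is any linear functional on $\mathbb C^{n\times n}$;
\item[(b)] $p(Y)=|d^HYb|$, where $b,d\in\mathbb C^n$ and $d^H$ is the conjugate transpose of $d$;
\item[(c)] $p(Y)=\|Yb\|_2$, where $b\in\mathbb C^n$;
\item[(d)] $p$ is any norm on $\mathbb C^{n\times n}$.
\end{itemize}
\end{corollary}

\begin{proof}
Each of these functions is a seminorm.
\end{proof}

\begin{corollary}[{\cite[Corollary~15]{FKK}}]\label{c:Pade}
Let $f$ be analytic on an open disc that is centered at $z_0$ and contains $\sigma(A)$. Let $r=u/v$ be a Pad\'e approximant of $f$ at $z_0$ of degree $[L/M]$, that is, $\deg u\le L$, $\deg v\le M$, $v(z_0)\neq0$, and $f(z)-r(z)=O\bigl((z-z_0)^N\bigr)$ with $N=L+M+1$. If $v$ has no zeros in $\sigma(A)$, then for every norm
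\[
\|f(A)-r(A)\|\le\max_{t\in[0,1]}
\biggl\|(A-z_0\mathbf1)^N[v(A)]^{-1}\frac{(vf)^{(N)}\bigl((1-t)z_0\mathbf1+tA\bigr)}{N!}\biggr\|.
\]
\end{corollary}

\begin{proof}
Take $z_1=\dots=z_N=z_0$ in Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
For $v=1$, Corollary~\ref{c:cases}(d) is~\cite[Theorem~1]{KK}, and Corollary~\ref{c:Pade} is the bound of Mathias~\cite{Mathias}.
\end{remark}

\section{The integral representation}\label{s:integral}

In~\cite{FKK} the estimate is deduced from an exact formula. Although we did not need that formula, it can be obtained by integrating~\eqref{e:Leibniz}. This computation is a version of the classical one; the integral over the cube that appears in it goes back to Genocchi, see~\cite[\S~9]{deBoor}.

\begin{proposition}[{\cite[Theorem~10]{FKK}}]
Under the assumptions of Theorem~\ref{t:main},
\[
f(A)-r(A)=\Omega(A)[v(A)]^{-1}\int_{1\ge t_1\ge\dots\ge t_N\ge0}(vf)^{(N)}(T)\,dt_1\dots dt_N,
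\]
where $T=\bigl((1-t_1)z_1+(t_1-t_2)z_2+\dots+(t_{N-1}-t_N)z_N\bigr)\mathbf1+t_NA$.
\end{proposition}

\begin{proof}
We keep the notation of the previous section. Let $X\in K$, $X(s)=(1-s)z_k\mathbf1+sX$, and $\varphi=g_{k-1}^{(k-1)}$. For $0<s\le1$, Proposition~\ref{p:chain} applied at $X(s)$ gives $s\frac d{ds}\varphi(X(s))=(X(s)-z_k\mathbf1)\varphi'(X(s))$. By~\eqref{e:Leibniz}, the derivative of $s^k\varphi(X(s))$ is therefore $s^{k-1}g_k^{(k)}(X(s))$, whence
\[
g_{k-1}^{(k-1)}(X)=\int_0^1s^{k-1}g_k^{(k)}\bigl((1-s)z_k\mathbf1+sX\bigr)\,ds.
\]
Using this for $k=1,\dots,N$, we get
\[
h(A)=\int_{[0,1]^N}(vf)^{(N)}(X_N)\prod_{k=1}^Ns_k^{k-1}\,ds_1\dots ds_N,
\]
where $X_0=A$ and $X_k=(1-s_k)z_k\mathbf1+s_kX_{k-1}$. The substitution $t_j=s_Ns_{N-1}\cdots s_{N-j+1}$, $j=1,\dots,N$, maps the open cube bijectively onto the open simplex, and the modulus of its Jacobian is $\prod_ks_k^{k-1}$. It turns $X_N$ into $T$ with the points $z_1,\dots,z_N$ listed in reverse order. Since $h$ does not depend on the order of these points, the formula follows from~\eqref{e:factor}.
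\end{proof}

\end{document}
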